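# The Price of a Label: Sharp Information Bounds for Active Learning with "All" and "Any" Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

Instead of requesting a label, a learner can ask whether all, or any, of a group of points belong to a given class. We determine what such questions are worth in smooth, correctly specified models with independent labels and error-free answers. Let $\kappa=\max_{\mu>0}\mu^2/(e^\mu-1)=0.6476\ldots$. Given enough unlabeled replicates and no limit on group size, $1/\kappa=1.544\ldots$ "Any" questions reproduce the Fisher information of one label at a given parameter value, whatever the number $C$ of classes. Our main theorem is a converse for all adaptive strategies, including those that question the same points repeatedly. Let $\sigma$ be the largest norm of a score vector, and suppose a label carries at most $\gamma\sigma^2$ information in any one direction. Then a yes/no question yields on average at most $\{\kappa+O(1/\log(e/\gamma))\}\sigma^2$. Hence $1.544\ldots$ is the best exchange rate valid for all models. We also determine the local minimax estimation risk, within a factor $3.09$ in general and with the exact constant as $\gamma\to0$. With groups of at most $m$ points, the worst-case exchange rate is of order $1+C/m$.

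## 1 Introduction

Expert time is the scarce resource in many applications of machine learning. Active learning saves it by choosing which points to label. Huang, Yang and Fu (2025) proposed choosing the form of the question as well. Besides the usual "Class" question, their learner may ask whether all points of a group have class $c$ ("All") or whether at least one does ("Any"). The answers are combined through the likelihood of a probabilistic model, and their experiments show large savings. Their rate theorem, however, covers only single-point questions and bounds the fitted model's own uncertainty. It leaves open how many yes/no questions a label is worth, and at what price they become the better purchase.

Several lines of work bear on this problem. Balcan and Hanneke (2012) and Kontonis, Ma and Tzamos (2024) bound the order of the number of group queries needed to learn a hypothesis class. Barnes, Han and Özgür (2020) show that keeping one bit per observation costs a factor of order $C$ in estimating a distribution on $C$ classes. The closest literature is estimation by group testing. For one rare trait tested in disjoint groups, the best group size and the constant $1.544$ are classical (Thompson, 1962; Sobel and Elashoff, 1975). Later work treats sequentially chosen group sizes (Hughes-Oliver and Swallow, 1994; Hardwick, Page and Stout, 1998), several traits (Hughes-Oliver and Rosenberger, 2000), testing errors (Huang et al., 2017), and particular retesting schemes (Hepworth and Watson, 2017). These papers optimize within specified families of designs. Bshouty et al. (2018) allow arbitrary adaptive tests for counting defectives, but their upper and lower bounds differ in order. We know of no published sharp bound for arbitrary adaptive group questions about multi-class labels.

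Such a bound faces three obstacles. First, an answer about a group makes its members dependent, and overlapping groups produce a posterior with no usable closed form. Second, classes compete for the same points, so the problem does not split into $C$ binary problems. Third, this competition can be exploited. We give a model with many equally likely classes in which reusing one group is 29% more informative than any design with disjoint groups.

We prove that reuse gains almost nothing when a single label says little about any one direction of the parameter, relative to the largest score. This condition holds for confident classifiers and for softmax regression with diffuse class probabilities. The proof never computes the posterior. It subtracts from the score a control variate whose conditional second moments can be found exactly.

The result identifies a break-even price. If a yes/no question costs less than $0.6476\ldots$ of a label, and groups can be large, then in every model questions can supply more information than any label-only strategy of the same cost. No larger constant has this property.

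Section 2 sets up the problem and Section 3 describes the design. Section 4 states the theorems, Section 5 gives examples, and Section 6 concludes. The proofs are in the supplementary material that follows the references.

## 2 Background and Notation

Point $i$ has a known covariate $x_i\in\mathcal X$ and a hidden label $Y_i\in\{1,\dots,C\}$. The labels are independent, with $\Pr(Y_i=c)=p_c(x_i;\theta)$ and $\theta$ in an open subset of $\mathbb R^d$. The score of class $c$ and the information in one label are
$$s_c(x)=\nabla_\theta\log p_c(x;\theta),\qquad F(x)=\sum_c p_c(x;\theta)\,s_c(x)s_c(x)^\top .$$

A *strategy* asks a bounded number of "Class", "All" and "Any" questions. Each question may depend on earlier answers and on a random seed whose law is free of $\theta$. Groups may overlap and may have any finite size. We write $n$ for the expected number of yes/no questions and $n_0$ for the expected number of "Class" questions.

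For a fixed seed, a strategy is a finite tree involving finitely many points. Let $S=\sum_i s_{Y_i}(x_i)$ be their total score. The transcript $T$ has Fisher information
$$I(T)=\operatorname{Cov}\{E(S\mid T)\}. \tag{1}$$
For a randomized strategy, this matrix is averaged over the seed.

We summarize information by $\operatorname{tr}\{WI(T)\}$, where $W$ is any positive semidefinite matrix. Two quantities govern the results:
$$\sigma^2=\sup_{x,c}\,s_c(x)^\top W s_c(x),\qquad \gamma=\sigma^{-2}\sup_x\lambda_{\max}\{W^{1/2}F(x)W^{1/2}\}. \tag{2}$$
We exclude the trivial case $\sigma=0$, so that $0<\gamma\le1$.

Finally, put $K(\mu)=\mu^2/(e^\mu-1)$. Its maximizer $u=1.59362\ldots$ solves $u=2(1-e^{-u})$, and its maximum is $\kappa=u(2-u)=0.64761\ldots$. Logarithms are natural.

## 3 Methodology

### 3.1 Choice of group size

Consider "Any" for class $c$ on $m$ unused points with covariate $x$. Write $p=p_c(x;\theta)$ and $\ell=-\log(1-p)$. The answer is "No" with probability $e^{-m\ell}$, so its information is
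$$K(m\ell)\Big(\frac{e^\ell-1}{\ell}\Big)^2 s_c(x)s_c(x)^\top . \tag{3}$$
We use the size $m_c(x)=\lceil u/\ell\rceil$, which is about $1.6/p$ for a rare class. Theorem 1 shows that the scalar factor in (3) is then at least $\kappa$.

### 3.2 Choice of questions

With this size, a question is at least as informative as one observation of a Gaussian linear regression with regressor $s_c(x)$ and error variance $1/\kappa$. Choosing the questions therefore becomes a classical design problem (Kiefer, 1974).

Take the loss $(\hat\theta-\theta)^\top\Lambda(\hat\theta-\theta)$ with $\Lambda$ positive definite. At a working value $\theta_0$, define for probability measures $\xi$ on pairs $(x,c)$
$$M(\xi)=\int s_c(x)s_c(x)^\top d\xi,\qquad V=\min_\xi\operatorname{tr}\{\Lambda M(\xi)^{-1}\}. \tag{4}$$

**Algorithm 1** (input: $\theta_0$ and a number $n$ of questions).

1. Find a finitely supported minimizer $\xi^*$ of (4).
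2. For each $(x,c)$ in its support, ask "Any" for class $c$ on $\lfloor n\xi^*(x,c)\rfloor$ groups, each made of $m_c(x)$ unused points with covariate $x$.
3. Let $z_j\in\{0,1\}$ be the answers, $\pi_j(\theta)$ their means, and $J$ their total information. With $\pi_j$, $\nabla\pi_j$ and $J$ evaluated at $\theta_0$, return
$$\hat\theta=\theta_0+J^{-1}\sum_j\frac{z_j-\pi_j}{\pi_j(1-\pi_j)}\nabla\pi_j .$$

The last step is one Fisher scoring step for the cross-entropy loss of the answers.

## 4 Theory

This section establishes (1) how many questions suffice to replace a label, (2) how much any adaptive strategy can learn, and (3) the resulting minimax risk and break-even price. We use the following assumptions.

- **A1.** $\mathcal X$ is compact. Each $p_c(x;\theta)$ is positive, and it and its first two $\theta$-derivatives are jointly continuous.
- **A2.** Labels follow the model of Section 2, and all answers are correct.
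- **A3.** For every $x\in\mathcal X$, as many unlabeled points as needed are available.

Assumption A3 is used only to construct designs. The converse bounds hold for every pool of points.

### 4.1 Replacing labels by questions

**Theorem 1.** *Assume A1–A3 and fix $\theta$.*

*(a) "Any" for class $c$ on $m_c(x)$ unused points with covariate $x$ has information at least $\kappa\,s_c(x)s_c(x)^\top$.*

*(b) For every $x$, a randomized design with at most $1/\kappa$ "Any" questions on average has information $F(x)$. If groups are limited to $m$ points, then $1/\kappa+C/m$ questions suffice.*

The information of a label-only strategy is the expected sum of $F(x_i)$ over the points it labels. So at a given $\theta$ it can be reproduced with $n_0/\kappa$ questions on average. Theorem 1 is a short extension of the classical calculation for one rare trait. The substance of the paper is the converse.

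### 4.2 Limits of adaptive questioning

**Theorem 2.** *Assume A1 and A2.*

*(a) Every strategy satisfies $\operatorname{tr}\{WI(T)\}\le2\sigma^2(n+n_0)$.*

*(b) In the model $p_c\propto e^{\theta_c}$ at $\theta=0$, every strategy that uses only "All" and "Any" questions on at most $m$ points satisfies $\operatorname{tr}I(T)\le 2mn/C$.*

Under A3, the best information per question thus lies between $\kappa\sigma^2$ and $2\sigma^2$. A label yields the average squared score, whereas a group question can yield a constant fraction of the largest one.

In the model of part (b) with $W$ the identity, $\operatorname{tr}F=\sigma^2=1-1/C$. Matching a label therefore takes at least $\max\{1/2,(C-1)/(2m)\}$ questions. Together with Theorem 1, this shows that the worst-case exchange rate has order $1+C/m$.

The next theorem is the main result.

**Theorem 3.** *There is an absolute constant $K_0$ such that, under A1 and A2, every strategy satisfies*
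$$\operatorname{tr}\{WI(T)\}\le\sigma^2\big\{\kappa n+n_0+\varepsilon(\gamma)(n+n_0)\big\},\qquad \varepsilon(\gamma)=\frac{K_0}{\log(e/\gamma)}.$$

The bound holds at every budget. It depends on the dimension, the number of classes and the covariates only through $\sigma$ and $\gamma$. By Theorem 1(a), the coefficient $\kappa$ cannot be lowered.

The proof gives the learner extra information until the unresolved answers concern disjoint sets of point–class pairs. These answers still involve the same points, so they remain dependent. We then build a control variate from moves that relabel one point without changing any answer. Its cross terms between different answers vanish exactly, except those within a single point, and $\gamma$ controls those. The construction borrows from the Stein–Chen method (Chen, 1975), and its variance formula is a discrete analogue of the Skorokhod isometry.

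### 4.3 Minimax risk and the break-even price

Let "Class" cost $1$, and let each yes/no question cost $\tau\in(0,1]$ regardless of its size. Define
$$\mathcal R_B=\inf\ \sup_{|\theta-\theta_0|\le B^{-1/3}}E_\theta(\hat\theta-\theta)^\top\Lambda(\hat\theta-\theta),$$
where the infimum is over estimators and strategies whose total cost never exceeds $B$.

**Theorem 4.** *Assume A1–A3 and that the scores at $\theta_0$ span $\mathbb R^d$. Let $M=M(\xi^*)$, and compute $\gamma$ at $\theta_0$ with $W=M^{-1}\Lambda M^{-1}$. If $\tau\le\kappa$, or if "Class" questions are excluded, then*
$$\frac{\tau V}{\min\{2,\ \kappa+\varepsilon(\gamma)\}}\le\liminf_{B\to\infty}B\mathcal R_B\le\limsup_{B\to\infty}B\mathcal R_B\le\frac{\tau V}{\kappa}.$$
*Algorithm 1 achieves the upper bound.*

Algorithm 1 is therefore locally minimax within a factor $2/\kappa<3.09$, and this factor tends to one as $\gamma\to0$.

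The last theorem shows that the price $\kappa$ is a true threshold.

**Theorem 5.** *Assume A2 and A3. Let $\mathcal X$ be a single point and let the class distribution $p$ be unknown. Suppose all entries of $p^0$ lie in $(0,\rho]$, where $\rho\le1/2$. Define $\mathcal R_B$ with loss $|\hat p-p|^2$ over $|p-p^0|\le B^{-1/3}$. Then every limit point of $B\mathcal R_B$ lies between*
$$\Big\{1-\frac{K_1}{\log(1/\rho)}\Big\}\min\Big(1,\frac\tau\kappa\Big)\quad\text{and}\quad\min\Big(1,\frac\tau\kappa\Big),$$
*where $K_1$ is an absolute constant. If "Class" questions are excluded, the same holds with $\tau/\kappa$ in place of the minimum.*

The empirical distribution of $n_0$ labels has risk $(1-|p|^2)/n_0$. So as $\rho\to0$, matching it requires $(1.544\ldots-o(1))\,n_0$ questions, however they are chosen. If $\tau>\kappa$, no mixture of the three question types improves on labels alone by more than a vanishing fraction.

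## 5 Examples

### 5.1 Models with small $\gamma$

*Confident classifiers.* Suppose that at every $x$ some class has probability at least $1-\rho$. Inequality (7) in the supplementary material gives $\operatorname{tr}\{WF(x)\}\le2\rho\sigma^2$. Hence $\gamma\le2\rho$ for every parametrization and every $W$. As $\rho\to0$, the two bounds in Theorem 4 match for every $\Lambda$.

*Softmax regression.* Let $p_c(x)\propto\exp(\theta_c^\top x)$ and let $W$ be the identity. Then
$$s_c(x)=(e_c-p)\otimes x,\qquad F(x)=(\operatorname{diag}p-pp^\top)\otimes xx^\top,$$
where $e_c$ is the $c$th basis vector. Gershgorin's theorem gives $\lambda_{\max}\{F(x)\}\le2|x|^2\max_cp_c(1-p_c)$. Some class has $p_c\le1/2$, so $\sigma^2\ge|x|^2/4$. Therefore
$$\gamma\le8\max_{x,c}\,p_c(x)\{1-p_c(x)\}.$$
This is small whenever each point is either confidently classified or spread over many classes.

### 5.2 A model in which reuse helps

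Small class probabilities alone do not imply the conclusion of Theorem 3.

**Proposition 1.** *Let $C$ be even, with $p_c=(1+\theta)/C$ for half the classes and $p_c=(1-\theta)/C$ for the rest. At $\theta=0$ with $W=1$, we have $\sigma=\gamma=1$. As $C\to\infty$, a yes/no question on unused points has information at most $\kappa+o(1)$. Asking "Any" for each class in the first half, on one common group of $\lfloor5C/4\rfloor$ points, yields at least $0.837-o(1)$ per question.*

## 6 Concluding Remarks

With large groups available, a label is never worth more than $1.544\ldots$ yes/no questions in Fisher information, and this constant is best possible. Up to a factor $3.09$, and exactly as $\gamma\to0$, choosing questions is the same problem as designing a linear regression on the score vectors.

The designs are locally optimal, so they need a working value of $\theta$. They also need many similar unlabeled points, and groups of size about $1.6/p_c$. Annotator errors, misspecified models and size-dependent prices are not treated. When $\gamma$ is not small, the exact information per question remains open. Proposition 1 shows that it can depend on reusing points.

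---

# Supplementary Material

## S1 Proof of Theorem 1

The function $K(\mu)e^\mu=\mu^2/(1-e^{-\mu})$ is increasing, and $(e^\ell-1)/\ell\ge e^{\ell/2}$. Put $\mu=m_c(x)\ell$, which lies in $[u,u+\ell)$. The factor in (3) is at least
$$K(\mu)e^\ell\ge K(\mu)e^{\mu-u}\ge\kappa .$$
This proves (a).

For (b), use groups of size $\min\{m,m_c(x)\}$, and let $w_c$ be the resulting factor in (3). Asking about class $c$ an average of $p_c/w_c$ times, always on unused points, gives total information $F(x)$.

If $m\ge m_c(x)$, then $p_c/w_c\le p_c/\kappa$. Otherwise $m\ell<u$. Since $1/K(\mu)-1/\mu$ is increasing and $p_c\le\ell$,
$$\frac{p_c}{w_c}\le\frac{p_c}{K(m\ell)}\le\frac{p_c}{m\ell}+\frac{p_c}\kappa\le\frac1m+\frac{p_c}\kappa .$$
Summing over $c$ completes the proof. ∎

## S2 Three lemmas

In S2–S4 we fix $\theta$. The bounds are linear in $n$ and $n_0$, so we may also fix the seed. Except in the proof of Theorem 2(b), we replace each score $s$ by $W^{1/2}s/\sigma$. Scores then have norm at most one, and the quantity to be bounded is $E|E(S\mid T)|^2$. It can only increase when $T$ is refined.

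Write $s_i=s_{Y_i}(x_i)$, and let $v_i(D)$ be the mean of $s_i$ given that the label of $i$ lies in $D$. Since $Es_i=0$, applying Cauchy–Schwarz in each direction gives
$$|E(s_i\phi)|^2\le\gamma\operatorname{Var}\phi \tag{5}$$
for every function $\phi$ of that label. Inequality (5) and Lemmas 1 and 2 also hold, with the same proofs, when each label is extended by an independent mark.

**Lemma 1.** *If $\mathcal P$ is a partition into product sets $\prod_iD_i$, then $E|E(S\mid\mathcal P)|^2=E\sum_i|v_i(D_i)|^2$.*

*Proof.* The labels are independent given $\mathcal P$. So for $i\ne j$ we have $E\langle v_i(D_i),v_j(D_j)\rangle=E\langle s_i,s_j\rangle=0$. ∎

**Lemma 2.** *Consider a finite decision tree made of "Class" questions on distinct points and other questions with at most three answers. Let $N$ count the latter along the realized path. Suppose each leaf confines every point $i$ that had no "Class" question to a set of probability $r_i$. Then $E\sum_i\log(1/r_i)\le(\log3)\,EN$.*

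*Proof.* Give each leaf the weight $w=3^{-N}\prod p_{Y_i}(x_i)$, where the product is over the points that had a "Class" question. These weights sum to at most one. By independence, $\Pr(\text{leaf})\le w\,3^N\prod r_i$. Now apply Gibbs' inequality, $E\log\{\Pr(\text{leaf})/w\}\ge0$. ∎

For integers $k\ge0$, define
$$h(k)=2\int_0^1z^ke^{-uz}\,dz,\qquad \psi(k)=k\,h(k-1)^2+k(k-1)\{h(k-1)-h(k-2)\}^2,$$
where terms with a zero coefficient are omitted. The function $h$ is positive and decreasing. Also $h(0)=1$ and $\psi(0)=0$.

**Lemma 3.** *We have $0\le\psi\le2$, and $E\psi(Z)\le\kappa$ for every Poisson variable $Z$.*

*Proof.* Integration by parts gives
$$k\,h(k-1)-u\,h(k)=2-u\qquad(k\ge1). \tag{6}$$
Thus $h(1)\approx0.3725$ and $h(2)\approx0.2125$. This gives $\psi(1)=1$, $\psi(2)\approx1.065$ and $\psi(3)\approx0.289$.

By (6), $k\,h(k-1)$ is decreasing in $k$. From the integral, $0\le h(k-2)-h(k-1)\le2/\{k(k-1)\}$. So for $k\ge4$,
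$$\psi(k)\le3h(2)^2+1/3<0.47 .$$

Let $Z$ have mean $\mu$, and put $\zeta=Z\,h(Z-1)-\mu h(Z)$. The identity $\mu E\phi(Z)=E\{Z\phi(Z-1)\}$ shows that $E\zeta=0$ and, after expanding the square, that $E\zeta^2=E\psi(Z)$. We have $\zeta=-\mu$ when $Z=0$. By (6), $\zeta=2-u+(u-\mu)h(Z)$ when $Z\ge1$. Decomposing the variance over these two events yields
$$E\psi(Z)=K(\mu)+(1-e^{-\mu})(\mu-u)^2\operatorname{Var}\{h(Z)\mid Z\ge1\}.$$
Therefore the function
$$b(\mu)=e^\mu\{\kappa-E\psi(Z)\}=\sum_{k\ge0}\{\kappa-\psi(k)\}\frac{\mu^k}{k!}$$
satisfies $b(u)=b'(u)=0$.

Its coefficients are positive for $k\ge3$, so $b'$ is strictly convex on $[0,\infty)$. Also $b'(0)=\kappa-1<0$. Hence $b'$ is negative before $u$ and positive after it, and $b\ge b(u)=0$. ∎

## S3 Proof of Theorem 2

Suppose the labels of point $i$ are partitioned, and one part $D_0$ has probability $a$. Since the score has mean zero, $a|v_i(D_0)|\le1-a$. Every conditional mean has norm at most one, so
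$$\sum_D\Pr(D)\,|v_i(D)|^2\le2(1-a). \tag{7}$$

(a) Answer each group question by asking "is $Y_i=c$?" for its points in turn, skipping answers that are already determined. Stop at the first decisive answer, which is "Yes" for "Any" and "No" for "All". The resulting transcript refines $T$ and is a partition into product sets.

At each of these single-point questions, and at each "Class" question, fix a conditionally most likely answer. Call every other answer a *surprise*. At a binary question, a surprise is conditionally no more likely than a decisive answer. Each group question produces at most one decisive answer. So the expected number of surprises is at most $n+n_0$.

Now fix all labels except $Y_i$. The transcript partitions the values of $Y_i$, and exactly one part produces no surprise at $i$. By (7),
$$E|v_i(D_i)|^2\le2\Pr(\text{some surprise at }i).$$
Sum over $i$ and apply Lemma 1.

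(b) Use the same refinement and again fix the other labels. Point $i$ is asked about some $j\le C-1$ classes in turn, until the first "Yes".

The scores are $e_c-C^{-1}\mathbf 1$, so a part of size $k$ has $|v_i(D)|^2=1/k-1/C$. The $j+1$ parts therefore contribute $j/C$ to the sum in Lemma 1. The expected number of questions about $i$ is $\sum_{l=0}^{j-1}(1-l/C)\ge j/2$. The expected total number of single-point questions is at most $mn$, which gives the bound $2mn/C$. ∎

## S4 Proof of Theorem 3

By Theorem 2 we may assume that $\gamma$ is below a small absolute constant. Put
$$\delta=\gamma^{1/8},\qquad L=\log(1/\delta),\qquad \bar n=n+n_0 .$$
All implied constants are absolute.

A *cell* is a pair $(i,c)$. It has *mass* $p_c(x_i)$ and is *occupied* if $Y_i=c$. A set of cells is *hit* if it contains an occupied cell, and *missed* otherwise. Every yes/no question asks whether some set $Q$ is hit. For "All", $Q$ consists of the group's cells for the other classes. We may assume that no "Class" question is repeated. Let $N_0$ be their number.

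### Step 1. Reduce to questions of bounded mass

Before asking $Q$, delete from it the cells of earlier missed sets. Split the rest into blocks of mass between $L$ and $L+1$, possibly with one lighter final block. Ask the blocks in order until one is hit. This determines the original answer.

Let $N$ be the total number of blocks asked, and let $N'$ be the number of missed blocks of mass at least $L$. Then $EN\le n+EN'$.

The missed blocks are disjoint. So they exclude total mass at least $LN'-N_0$ from the points that had no "Class" question. Lemma 2 and the inequality $\log(1/r)\ge1-r$ give
$$L\,EN'-n_0\le(\log3)(n+EN').$$
Hence
$$EN\le n+O(\bar n/L). \tag{8}$$
From now on, the yes/no questions are the blocks.

### Step 2. Set aside reserve cells

Independently mark each point *reserve* with probability $\delta$ and *main* otherwise. Each cell splits into a main cell and a reserve cell. A question now has three possible outcomes: a main cell is occupied, only reserve cells are occupied, or none is. Call the question *weak* in the last two cases.

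The questions do not depend on the marks. So the expected number of reserve-only outcomes is at most $\delta\,EN$.

Call a point *exposed* if its original cells that lie in weak questions have total mass greater than $1-\delta$. The three-outcome transcript confines the marked label of such a point to a set of probability at most $1-(1-\delta)^2\le2\delta$. By Lemma 2, the expected number of exposed points that had no "Class" question is $O(\bar n/L)$.

### Step 3. Refine the transcript

We maintain three objects:

- *found* points, whose marked labels are known;
- cells declared *empty*;
- pairwise disjoint *open pools*, which are sets of main cells known to be hit.

Cells shown to be unoccupied are declared empty and deleted from the open pools. When a point is found, its other cells are declared empty. If its occupied cell lies in an open pool, that pool is dissolved.

Process a question $Q$ as follows.

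1. If a found point occupies a main cell of $Q$, stop.
2. Inspect one at a time the main cells of $Q$ that lie in open pools. If one is occupied, its point is found; stop.
3. Ask whether the main cells of $Q$ not yet declared empty are hit. If so, they become a new open pool; stop.
4. If a found point occupies a reserve cell of $Q$, stop. Otherwise inspect the reserve cells of $Q$ in turn until one is occupied, in which case its point is found, or until none remain.

For a "Class" question, disclose the marked label of the point. At the end, disclose the marked labels of all exposed points. Disclosed points count as found. Stage 4 is reached exactly for weak questions, so the procedure knows which points are exposed.

Let $\mathcal H$ be the resulting history. It determines $T$. By induction, each value of $\mathcal H$ is exactly the event that the found points have their marked labels, the empty cells are unoccupied, and every open pool is hit.

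Let $N_{\rm stop}$ count the stops in stage 2, $N_{\rm miss}$ the misses in stage 3, and $N_{\rm open}$ the pools open at the end. Each stop in stage 2 dissolves a pool that an earlier question opened. Therefore
$$2N_{\rm stop}+N_{\rm open}+N_{\rm miss}\le N. \tag{9}$$
By Step 2, the number of found points satisfies
$$EN_{\rm found}\le EN_{\rm stop}+n_0+O(\bar n/L). \tag{10}$$

For an unfound point $i$, its *free set* consists of its cells that are neither declared empty nor in an open pool. Let $a_i$ be the mass of this set. The point is not exposed, and its reserve cells outside weak questions are free. Also, each of its non-free cells belongs to some question. Hence
$$a_i\ge\delta^2,\qquad \sum_{i\text{ unfound}}(1-a_i)\le(L+1)N. \tag{11}$$

### Step 4. Subtract a control variate

Fix a value of $\mathcal H$, and write $E'$ for the conditional expectation. A *piece* $e=(i,A)$ is the set of cells of point $i$ in the open pool $A$, when this set is nonempty.

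Let $X_e$ indicate that $e$ is occupied, and let $f_i$ indicate that the free set of $i$ is occupied. Let $v_e$ and $v_i$ be the mean scores on these two sets under the original law. Put
$$\lambda_e=\operatorname{mass}(e)/a_i,\qquad \chi_e=X_e-\lambda_ef_i .$$

For a function $\Phi$ of these indicators, let $\Phi^e$ be its value after point $i$ is moved from $e$ to its free set. If $\Phi$ vanishes unless another piece of $A$ is occupied, then
$$E'(\chi_e\Phi)=E'\{X_e(\Phi-\Phi^e)\}. \tag{12}$$
Indeed, when another piece of $A$ is occupied, the move and its inverse preserve every constraint, and the move divides the probability by $\lambda_e$.

Take $\Phi$ to be the indicator that another piece of $A$ is occupied. Then (12) gives $E'(X_e\Phi)\le\lambda_e$, and so
$$E'\sum_{e\subset A}X_e\le1+\sum_{e\subset A}\lambda_e\le1+(L+1)\delta^{-2}. \tag{13}$$

Refining $\mathcal H$ by all the $X_e$ gives a partition $\mathcal P$ into product sets. Let $U=E(S\mid\mathcal P)$. Given $\mathcal H$, it equals a constant plus $\sum_eX_e(v_e-v_i)$. By Lemma 1,
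$$E|U|^2\le E\Big\{N_{\rm found}+\sum_eX_e|v_e|^2+\sum_if_i|v_i|^2\Big\}. \tag{14}$$

Call a piece *light* if its mass is at most $\delta^3$. A light piece has $\lambda_e\le\delta$. Let $k_A$ count the occupied light pieces of $A$. Put $g=1-h$, so that $g(0)=0$ and $0\le g\le1$. Define
$$g_e=g(k_A-X_e),\qquad G=\sum_{e\text{ light}}\chi_e\,g_e\,v_e .$$
The move of $e$ leaves $g_e$ unchanged. So (12) gives
$$E'G=0,\qquad E'\langle U,G\rangle=\sum_{e\text{ light}}E'(X_eg_e)\,\langle v_e-v_i,v_e\rangle. \tag{15}$$

To compute $E'|G|^2$, consider two light pieces $e$ and $e'$.

- *They belong to the same point $i$.* Then $\chi_e\chi_{e'}=X_e\mathbf 1\{e=e'\}+\lambda_e\lambda_{e'}f_i$.
- *They belong to different points and different pools.* The move of $e$ leaves $g_e\chi_{e'}g_{e'}$ unchanged. By (12), the cross term is zero.
- *They belong to different points and the same pool $A$.* Put $k=k_A-X_e-X_{e'}$ and $\Delta=g(k+1)-g(k)$. Applying (12) first to $e$ and then to $e'$ gives
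$$E'(\chi_eg_e\chi_{e'}g_{e'})=E'\{X_e\chi_{e'}\,g(k+X_{e'})\Delta\}=E'(X_eX_{e'}\Delta^2).$$
The factor $X_e$ justifies the second application.

With all sums over light pieces, we obtain
$$E'|G|^2=E'\Big\{\sum_eX_eg_e^2|v_e|^2+\sum_if_i\Big|\sum_{e\text{ of }i}\lambda_eg_ev_e\Big|^2+\sum_A\sum_{e\ne e'\subset A}X_eX_{e'}\Delta^2\langle v_e,v_{e'}\rangle\Big\}. \tag{16}$$

Since $E(S\mid\mathcal H)=E(U-G\mid\mathcal H)$, we have $E|E(S\mid T)|^2\le E|U-G|^2$. Expand the right side using (14)–(16). Each occupied light piece contributes $(1-g_e)^2|v_e|^2\le h(k_A-1)^2$. These terms and the pair terms in (16) total at most $\sum_A\psi(k_A)$.

The other terms are small. By (5), (11) and $\gamma=\delta^8$:

- $|v_i|^2\le\gamma(1-a_i)/a_i\le\delta^6(1-a_i)$, and in particular $2g_e\langle v_i,v_e\rangle\le2\delta^3$;
- a piece that is not light has $|v_e|^2\le\gamma/\delta^3=\delta^5$;
- $|\sum_{e\text{ of }i}\lambda_eg_ev_e|^2\le\gamma(1-a_i)/a_i^2\le\delta^4(1-a_i)$, by (5) with $\phi=\sum_eg_e\mathbf 1_e$ and the numbers $g_e$ held fixed.

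By (11) and (13), these terms have total mean $O(\delta L\,EN)=O(\bar n/L)$. Thus
$$E|E(S\mid T)|^2\le EN_{\rm found}+E\sum_A\psi(k_A)+O(\bar n/L). \tag{17}$$

### Step 5. Charge the open pools to questions

Fix a history $\eta$ and one of its open pools $A$. Let $\eta^A$ be the event obtained from the description of $\eta$ in Step 3 by requiring $A$ to be missed instead of hit.

Condition on $\eta\cup\eta^A$ and on the occupancy of all pieces outside $A$. The pieces of $A$ are then occupied independently, each with probability $0$ or $\lambda_e/(1+\lambda_e)$.

A sum of independent Bernoulli variables with means at most $\delta$ is within total variation distance $\delta$ of the Poisson law with the same mean (Barbour and Hall, 1984). By Lemma 3, the conditional mean of $\psi(k_A)$ is therefore at most $\kappa+2\delta$. It follows that
$$E\{\psi(k_A)\mathbf 1_\eta\}\le(\kappa+2\delta)\{\Pr(\eta)+\Pr(\eta^A)\}. \tag{18}$$

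We claim that $\sum_{\eta,A}\Pr(\eta^A)\le EN_{\rm miss}$. Fix a stage 3 node of the refined tree, and consider the histories in which the pool opened at this node stays open to the end.

On $\eta^A$, the set asked at this node is missed, because each of its cells is either in $A$ or declared empty. Every other answer along $\eta$ still holds on $\eta^A$, because it is implied by found points, empty cells, or another open pool.

So $\eta^A$ implies that the node is reached and missed. The events $\eta^A$ for different histories are disjoint, because those histories disagree at some later node. Summing over nodes proves the claim.

Summing (18) now gives
$$E\sum_A\psi(k_A)\le(\kappa+2\delta)\,E(N_{\rm open}+N_{\rm miss}).$$
Insert this and (10) into (17). Since $1\le2\kappa$, inequalities (9) and (8) yield
$$E|E(S\mid T)|^2\le(\kappa+2\delta)\,EN+n_0+O(\bar n/L)\le\kappa n+n_0+O(\bar n/L).$$
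As $L=\tfrac18\log(1/\gamma)$, the theorem follows. ∎

## S5 Proofs of Theorems 4 and 5

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Rescale a fixed smooth, compactly supported prior with finite Fisher information to a density $\varpi$ on the ball of radius $B^{-1/3}$ about $\theta_0$. Its information is $O(B^{2/3})$. For a smooth target $t(\theta)$ with Jacobian $\dot t$, and a constant matrix $H$,
$$E|\hat t-t(\theta)|^2\ge\frac{\{E\operatorname{tr}(H\dot t^{\top})\}^2}{E\operatorname{tr}\{H^\top H\,I(T)\}+O(B^{2/3})}. \tag{19}$$
This follows by integrating $\langle\hat t-t,H\nabla\{\varpi(\theta)\Pr_\theta(T)\}\rangle$ by parts and applying Cauchy–Schwarz. For fixed $W$, assumption A1 makes $\sigma$ and $\gamma$ continuous in $\theta$.

**Proof of Theorem 4.** A finitely supported $\xi^*$ exists by compactness and Carathéodory's theorem. Differentiating (4) toward a point mass gives $s_c(x)^\top Ws_c(x)\le V$ for all $(x,c)$. The $\xi^*$-average of the left side equals $V$, so $\sigma^2=V$.

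Apply (19) with $t=\Lambda^{1/2}\theta$ and $H=\Lambda^{1/2}M^{-1}$. The numerator is $V^2$, and $H^\top H=W$. The budget gives $\tau n+n_0\le B$. If $\tau\le\kappa$ or $n_0=0$, Theorems 2 and 3 bound the denominator by
$$\{1+o(1)\}\,V\min\{2,\kappa+\varepsilon(\gamma)\}\,B/\tau .$$
This proves the lower bound.

For the upper bound, run Algorithm 1 with $n=\lfloor B/\tau\rfloor$. By Theorem 1, $J\succeq\{1-o(1)\}\kappa nM$. Only finitely many types of question are used. Uniformly over the ball,
$$\pi_j(\theta)-\pi_j(\theta_0)=\nabla\pi_j(\theta_0)^\top(\theta-\theta_0)+O(B^{-2/3}).$$
So the squared bias of $\hat\theta$ is $O(B^{-4/3})$. The answers are independent, so its covariance is at most $\{1+o(1)\}J^{-1}$. The risk is therefore at most $\{1+o(1)\}\tau V/(\kappa B)$. ∎

**Proof of Theorem 5.** For the lower bound, write $p_c\propto e^{\theta_c}$ with $\theta\in\mathbb R^C$. Take $t=p$, and let $H$ and $W$ be the identity. Then $\dot t=F=\operatorname{diag}p-pp^\top$. The map $t$ is 1-Lipschitz, so the prior stays within the required neighborhood of $p^0$.

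At $p^0$ we have
$$1-\rho\le\operatorname{tr}F\le\sigma^2\le1+\rho,\qquad \lambda_{\max}(F)\le\rho .$$
Hence $\gamma\le2\rho$. Theorem 3 and the budget give, uniformly on the support of the prior,
$$\operatorname{tr}I(T)\le\{1+O(1/\log(1/\rho))+o(1)\}\,B\max(1,\kappa/\tau).$$
When $n_0=0$, the maximum is replaced by $\kappa/\tau$. Now apply (19).

For the upper bounds, the empirical distribution of $\lfloor B\rfloor$ labels has risk at most $1/\lfloor B\rfloor$. Alternatively, apply Algorithm 1 to the first $C-1$ coordinates of $p$, in which the loss is a positive definite quadratic form. The design $\xi=p^0$ has $M(\xi)$ equal to the information of one label, so $V\le1-|p^0|^2\le1$. The resulting risk is at most $\{1+o(1)\}\tau/(\kappa B)$. ∎

## S6 Proof of Proposition 1

By (3), an "Any" question on unused points has information at most $\kappa+o(1)$. An "All" question on $m$ unused points has information $m^2/(C^m-1)$, which tends to zero uniformly in $m$.

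For the common group, let $\mu=5/4$ and $m=\lfloor\mu C\rfloor$. Let $Z$ count the "No" answers. At $\theta=0$, with $q=(1-1/C)^m$,
$$\frac{d}{d\theta}EZ=-\frac m2\Big(1-\frac1C\Big)^{m-1}\sim-\frac C2\,\mu e^{-\mu},$$
$$\operatorname{Var}Z=\frac C2q(1-q)+\frac C2\Big(\frac C2-1\Big)\Big\{\Big(1-\frac2C\Big)^m-q^2\Big\}\sim\frac C2e^{-2\mu}\Big(e^\mu-1-\frac\mu2\Big).$$
By the Cramér–Rao inequality, the $C/2$ answers have information at least
$$\{1-o(1)\}\,\frac C2\cdot\frac{\mu^2}{e^\mu-1-\mu/2}.$$
The last fraction equals $0.8376\ldots$. ∎
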